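# Finding Directed and Overlapping Graph Clusters at the Sharp Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give polynomial-time algorithms that find every cluster whose internal spectral gap $\lambda$ exceeds the rate $h$ at which a random walk escapes from it. The graph is arbitrary and may be directed. The clusters may overlap, and most of their edges may leave them. For each size $s$, we list sets of at most $s$ vertices so that every cluster of that size has a fraction $1-h/\lambda-\epsilon$ of its stationary mass in one of them. We also list personalized PageRank vectors, one of which dominates the stationary distribution of any given cluster, up to a constant factor and outside a set of small mass. As a function of $h/\lambda$, the accuracy $1-h/\lambda$ is best possible for lists of subexponential length.

## 1. Introduction

A community in a network is a set of nodes in which a random walk mixes before it escapes. Every recovery theorem based on this idea must say how much faster mixing has to be. Chung and Tsiatas [Chung and Tsiatas 12, Theorem 4.1] consider an undirected graph partitioned into $k$ parts of comparable volume, each with Cheeger ratio at most $h$. For fixed $k$, they require subsets of a part to have Cheeger ratio $\phi$ of order $\sqrt{h\log n}$, and they use PageRank vectors of sampled vertices as cluster centers.

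Several later results weaken such hypotheses. A single cluster can be found locally when its spectral gap exceeds $h$ by a logarithmic factor [Zhu et al. 13]. For partitions, spectral clustering was analyzed under a gap depending on $k$ in [Peng et al. 17]. Sinop [Sinop 16] obtains error $O(\sqrt{h/\lambda_{k+1}})$ in every part when the Laplacian eigenvalue $\lambda_{k+1}$ is a large constant multiple of $h$. The oracles of [Gluch et al. 21] have error $O(h\log k/\phi^3)$. Cuts around planted spectral expanders are approximated under a constant-factor gap in [Makarychev et al. 12].

The closest result is the sublinear-time algorithm of [Kapralov and Kochetkova 26]. It treats disjoint clusters in an otherwise arbitrary regular graph when $h\le c\phi^2$, and it errs on a fraction $O((h/\phi^2)^{1/50})$ of each. All of these results concern undirected graphs and require $h$ to be small. Overlapping communities are treated in [Arora et al. 12, Balcan et al. 13] under density and vertex-by-vertex assumptions. For directed graphs, [Andersen et al. 07] measures cuts by the stationary distribution of the whole graph, which may vanish on a cluster.

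In this paper we show that the inequality $\lambda>h$ is enough, in directed as well as undirected graphs. There is no logarithm, no dependence on $k$, and no unspecified constant in this condition. It allows $h$ to be close to 1, and it allows any number of arcs to enter the cluster. The price is running time: our algorithms solve convex programs and are slower than the local and sublinear algorithms above.

The main step is to construct one embedding of the vertices in which the arcs of *every* cluster have average correlation at least $1-h$. Several ingredients are borrowed. The passage from correlation on edges to global correlation comes from [Arora et al. 08]. Spreading constraints and normalized vectors appear in [Bansal et al. 11]. We measure escape by the entropy rate of [Donsker and Varadhan 75], and we approximate a mean by Maurey's sampling argument.

Section 2 contains the definitions, and Section 3 introduces the measures that we optimize. The algorithms and the main theorem appear in Section 4, with proofs in Sections 5 and 6. Section 7 shows in what sense the theorem is optimal.

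## 2. Preliminaries

Let $G$ be a directed graph on a set $V$ of $n$ vertices, with loops and multiple arcs allowed. Let $A_{uv}$ count the arcs from $u$ to $v$, let $d_u>0$ be the out-degree of $u$, and let $D=\operatorname{diag}(d)$. Undirected graphs are those with $A$ symmetric. Put $P=D^{-1}A$ and $W=(I+P)/2$. The personalized PageRank vector with jumping constant $\alpha$ and seed distribution $\sigma$ is
$$\rho(\alpha,\sigma)=\alpha\sum_{t\ge0}(1-\alpha)^t\sigma W^t .$$
For a measure $\pi$ and a function $f$, write $\pi(f)=\sum_v\pi(v)f(v)$. Numerical parameters are rational, and "polynomial" refers to their bit length and the number of arcs.

Suppose $S\subseteq V$ induces a strongly connected graph with at least one arc. Its *internal walk* is $Q_S(u,v)=P(u,v)/P(u,S)$ for $u,v\in S$. Let $\pi_S$ be the stationary distribution of $Q_S$, and put $F_S(u,v)=\pi_S(u)Q_S(u,v)$. The *escape rate* of $S$ is
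$$\eta(S)=1-\prod_{v\in S}P(v,S)^{\pi_S(v)} .$$
If each vertex of $S$ sends at most a fraction $h$ of its arcs outside $S$, then $\eta(S)\le h$. In an undirected graph, $\pi_S(v)$ is proportional to $d_vP(v,S)$, and Jensen's inequality gives
$$\eta(S)\le e(S,\bar S)/\operatorname{vol}(S).$$
Here $e$ counts the edges between two sets and $\operatorname{vol}(S)=\sum_{v\in S}d_v$. Thus the escape rate never exceeds the Cheeger ratio.

Let $0\le h<1$ and $0<\lambda\le1$. We call $S$ an *$(h,\lambda)$-cluster* if $\eta(S)\le h$ and, with $F=F_S$ and $\pi=\pi_S$,
$$\sum_{u,v}F(u,v)f(u)f(v)\le(1-\lambda)\,\pi(f^2)+\lambda\,\pi(f)^2\quad\text{for all real } f. \tag{2.1}$$
Condition (2.1) says that the induced graph has spectral gap at least $\lambda$ for the directed Laplacian of [Chung 05]. For undirected graphs this is the usual normalized Laplacian. Throughout,
$$\gamma=1-\frac h\lambda,\qquad H=\ln\frac1{1-h}.$$

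## 3. Entropy Cost and Edge Correlation Measures

A *circulation* on a finite set $X$ is a probability distribution $F$ on $X\times X$ whose two marginals coincide. We denote the marginal by $\pi_F$. For a nonnegative matrix $N$, put
$$\mathrm{KL}(F\,\|\,N)=\sum_{x,x'}F(x,x')\ln\frac{F(x,x')}{N(x,x')} .$$
This function is lower semicontinuous. By the log-sum inequality, it is jointly convex, it does not increase when entries are merged, and it is nonnegative when the entries of $N$ sum to at most 1.

The *cost* of $F$ relative to $P$ is $\mathrm{KL}(F\,\|\,\operatorname{diag}(\pi_F)P)$. The cost of $F_S$ equals $\ln\frac{1}{1-\eta(S)}$, which is at most $H$ for an $(h,\lambda)$-cluster.

An *embedding* assigns to each $x\in X$ a vector $y_x$ with $\|y_x\|\le1$. Its *correlation* on $F$ is
$$\operatorname{corr}(F,y)=\sum_{x,x'}F(x,x')\langle y_x,y_{x'}\rangle .$$
Given positive weights $\omega$ on $X$, with $\Omega=\operatorname{diag}(\omega)$, the embedding is *$(\omega,s)$-spread* if
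$$\sum_x\omega(x)\langle y_x,z\rangle^2\le s\|z\|^2\quad\text{for all } z .$$
The Gram matrices of these embeddings form the compact convex set defined by $0\preceq Y\preceq s\Omega^{-1}$ and $Y_{xx}\le1$.

We seek a spread embedding with large correlation on all clusters at once. To make this tractable, we replace the clusters by a convex set. Let $\mathcal R(P,\omega,s,H)$ consist of the pairs $(F,K)$ in which $F$ is a circulation, $K$ is positive semidefinite with nonnegative entries, and
$$\operatorname{tr}K\le1,\qquad K\preceq s\,\Omega^{-1}\operatorname{diag}(K),\qquad \mathrm{KL}(F\,\|\,P\circ K)\le H. \tag{3.1}$$
Here $\circ$ is the entrywise product. This set is compact and convex.

If $F$ has cost at most $H$ and the support of $\pi_F$ has weight at most $s$, then
$$(F,\psi\psi^T)\in\mathcal R(P,\omega,s,H),\qquad\text{where }\psi=\sqrt{\pi_F}. \tag{3.2}$$
Indeed, the second condition in (3.1) is the Cauchy–Schwarz inequality. The third holds because $\sum F(x,x')\ln(\pi_F(x)/\pi_F(x'))=0$.

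In a directed graph, $\pi_S$ need not resemble any weight function known in advance. We therefore also use a relaxation that records the order of magnitude of $\pi_S(v)$. Put $J=\lceil\log_2n+n\log_2\max_vd_v\rceil$. By strong connectivity, $\pi_S\ge2^{-J}$ on every cluster $S$. Define
$$\hat V=V\times\{0,\dots,J\},\qquad\hat\omega(v,j)=2^{-j},\qquad\hat P((u,i),(v,j))=P(u,v).$$
Let $\hat{\mathcal R}(P,H)$ consist of the pairs in $\mathcal R(\hat P,\hat\omega,1,H)$ that satisfy, for all $u,v\in V$,
$$K_{(v,i),(v,j)}=0\quad(i\ne j),\qquad\sum_{i,j}2^{(i-j)/2}K_{(u,i),(v,j)}\le\sqrt2\,m_v, \tag{3.3}$$
where $m_v=\sum_jK_{(v,j),(v,j)}$. This set is also compact and convex.

Suppose a circulation $F$ on $V$ has cost at most $H$ and marginal $\pi_S$. For $v\in S$, let $\hat v=(v,j)$ be determined by $\pi_S(v)/2<2^{-j}\le\pi_S(v)$. Transport $F$ and $\psi=\sqrt{\pi_S}$ to $\hat V$ along the map $v\mapsto\hat v$. Then
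$$(\hat F,\hat\psi\hat\psi^T)\in\hat{\mathcal R}(P,H). \tag{3.4}$$
The image of $S$ has weight at most 1, so (3.1) holds as before. For $u,v\in S$, the sum in (3.3) has one nonzero term, which is at most $\sqrt{2\pi_S(v)/\pi_S(u)}\sqrt{\pi_S(u)\pi_S(v)}=\sqrt2\,m_v$.

## 4. The Clustering Algorithms

The first algorithm returns membership functions, each determined by a few center vertices.

> **Algorithm 1: Center-clustering**
>
> Input: $G,h,\lambda,\epsilon$, positive integer weights $\omega$, and a positive integer $s$.
>
> 1. Find an $(\omega,s)$-spread embedding $y$ of $V$ that maximizes, within $\epsilon\lambda/2$, the minimum of $\operatorname{corr}(F,y)$ over $\mathcal R(P,\omega,s,H)$.
> 2. Put $r=\lceil4/\epsilon\rceil$. For each $(w_1,\dots,w_r)\in V^r$, let $z$ be the unit vector along $\sum_i y_{w_i}$, or $z=0$ if this sum vanishes. Output $g(v)=\langle y_v,z\rangle^2$.

The second returns PageRank vectors and needs no information about size.

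> **Algorithm 2: PageRank-seeding**
>
> Input: $G,h,\lambda$.
>
> 1. If $\lambda\ge\gamma/2$, put $P'=P$ and $h'=h$. Otherwise put $\kappa=\gamma/(4\lambda)$, $P'=(I+\kappa(I-P))^{-1}$ and $h'=\frac\gamma4(1-\frac\gamma2)$.
> 2. Put $H'=\ln\frac1{1-h'}$, $\zeta=\gamma^2/80$ and $M=\lceil(5+3H')^2/\zeta^2\rceil$. Find an $(\hat\omega,2^M)$-spread embedding $y$ of $\hat V$ that maximizes, within $\zeta$, the minimum of $\operatorname{corr}(F,y)$ over $\hat{\mathcal R}(P',H')$.
> 3. For each $x\in\hat V$ with $y_x\neq0$, let $\sigma_x$ be the distribution with $\sigma_x(v)$ proportional to $\sum_j2^{-j}\langle y_{(v,j)},y_x\rangle^2$. Output $\rho(\lambda/4,\sigma_x)$.

If a relaxation is empty, there is no cluster to find and nothing is output.

In both algorithms the objective is a concave function of the Gram matrix. Evaluating it means minimizing a linear function under linear, semidefinite and relative-entropy constraints. We use the standard fact that such bounded convex programs can be solved to any prescribed additive accuracy in polynomial time [Grötschel et al. 88]. Exact solutions are never needed. In particular, raising the entropy bound by $\delta$ makes that constraint strictly feasible and changes the bounds of Lemmas 6.1 and 6.2 by only $O(\delta)$.

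**Theorem 4.1.** *Let $G$ be any directed graph, let $0\le h<\lambda\le1$, and let $0<\epsilon<1$.*

*(i) In time $n^{O(1/\epsilon)}$ times a polynomial, Center-clustering outputs functions $g:V\to[0,1]$ with $\omega(g)\le s$. For every $(h,\lambda)$-cluster $S$ with $\omega(S)\le s$, one of them satisfies*
$$\pi_S(g)\ge1-\frac h\lambda-\epsilon .$$
*When $\omega\equiv1$, the functions can be replaced by indicators of sets with at most $s$ vertices.*

*(ii) In time polynomial in the input size and $1/\gamma$, PageRank-seeding outputs a list of personalized PageRank vectors. For every $(h,\lambda)$-cluster $S$, one of these vectors $p$ satisfies*
$$\pi_S\{v:\ p(v)\ge c\,\pi_S(v)\}\ge1-\epsilon ,$$
*where $c>0$ depends only on $h/\lambda$ and $\epsilon$.*

For example, suppose $S$ induces a regular undirected graph with spectral gap $0.99$, while each of its vertices sends 90 percent of its edges elsewhere. By (ii), a level set of a listed vector has $O(|S|)$ vertices and contains 99 percent of $S$, whatever the rest of $G$ may be.

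The hypothesis of Chung and Tsiatas concerns Cheeger ratios in $G$ rather than in the induced graph. The next corollary covers it. For a partition of an undirected graph into sets $A_i$, let $c_i$ be the degree-proportional distribution on $A_i$, and let $\pi$ be the one on $V$. With each vertex assigned to the center of its own part, their two measures are
$$\mu=\sum_i\sum_{v\in A_i}d_v\|(\rho(\alpha,v)-\rho(\alpha,c_i))D^{-1/2}\|^2,\qquad\Psi=\sum_i\operatorname{vol}(A_i)\|(\rho(\alpha,c_i)-\pi)D^{-1/2}\|^2 .$$

**Corollary 4.2.** *Let $G$ be undirected, let $h>0$ and $20\sqrt h\le\phi\le1$, and put $\delta=400h/\phi^2$. Call a nonempty set $S$ admissible if $e(S,\bar S)\le h\operatorname{vol}(S)$ and every $T\subseteq S$ with $\operatorname{vol}(T)\le\operatorname{vol}(S)/2$ has $e(T,\bar T)\ge\phi\operatorname{vol}(T)$.*

*(i) In polynomial time we can list sets so that each admissible $S$ has a listed $B$ with $\operatorname{vol}(B\triangle S)\le\delta\operatorname{vol}(S)$.*

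*(ii) Suppose $V$ has a partition into $k$ admissible sets, and put $E=kh/\alpha+3k^2\delta$. For fixed $k$, we can find in polynomial time a partition into at most $k$ parts with $\Psi\ge k-1-E$ and with $\mu$ within $E$ of the optimum over all choices of $k$ centers.*

Under the hypotheses of [Chung and Tsiatas 12, Theorem 4.1], with $k$ and the balance parameter $\beta$ fixed and $\epsilon\le1/2$, we have $\delta=O(1/\log n)$ and $E\le2\beta\epsilon+o(1)$. So the conclusions about $\mu$ and $\Psi$ are retained, with this error in place of $\epsilon$, and the parts themselves are recovered. We make no claim about the variance $\Phi(\alpha)$ of that paper, which does not depend on the chosen centers.

## 5. Some Facts about Entropy and PageRank

The first two lemmas allow us to dispense with reversibility.

**Lemma 5.1.** *Let $F$ be a circulation on $X$, let $P$ be nonnegative with row sums at most 1, and let $m\ge0$ have sum at most 1. Then*
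$$\sum_{x,x'}F(x,x')\ln\frac{F(x,x')}{P(x,x')\sqrt{m_xm_{x'}}}\ge0 .$$

*Proof.* The marginals of $F$ agree, so the sum is unchanged if $\sqrt{m_xm_{x'}}$ is replaced by $m_x$. It then equals $\mathrm{KL}(F\,\|\,\operatorname{diag}(m)P)$, and the entries of $\operatorname{diag}(m)P$ sum to at most 1. □

**Lemma 5.2.** *Let $P$ be as in Lemma 5.1, and let $(F,K)\in\mathcal R(P,\omega,s,H)$. Then some $(\omega,s)$-spread embedding has $\operatorname{corr}(F,y)\ge e^{-H}$.*

*Proof.* Take vectors with Gram matrix $K$, and scale the nonzero ones to unit length. Call the result $y$, with Gram matrix $Y$. Applying the same scaling to both sides of the second condition in (3.1) gives $Y\preceq s\Omega^{-1}$.

Put $m_x=K_{xx}$. On the support of $F$ we have $K_{xx'}>0$ and $Y_{xx'}=K_{xx'}/\sqrt{m_xm_{x'}}$. By Lemma 5.1,
$$\sum F(x,x')\ln Y_{xx'}=\sum F(x,x')\ln\frac{F(x,x')}{P(x,x')\sqrt{m_xm_{x'}}}-\mathrm{KL}(F\,\|\,P\circ K)\ge-H .$$
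Jensen's inequality finishes the proof. □

**Lemma 5.3.** *Suppose $F$ and its marginal $\pi$ satisfy (2.1), and $\operatorname{corr}(F,y)\ge1-b$. Then $\bar y=\sum_v\pi(v)y_v$ satisfies $\|\bar y\|^2\ge1-b/\lambda$.*

*Proof.* Summing (2.1) over the coordinates of $y$ gives $1-b\le1-\lambda+\lambda\|\bar y\|^2$. □

Next we show that PageRank spreads from any substantial part of a cluster to nearly all of it.

**Lemma 5.4.** *Let $S$ be an $(h,\lambda)$-cluster with $\gamma>0$, and let $0<a\le1$. Suppose a distribution $\sigma$ satisfies $\sigma\ge c_0\pi_S$ on a set $T\subseteq S$ with $\pi_S(T)\ge a$. Then every $U\subseteq S$ with $\pi_S(U)\ge a$ has*
$$[\rho(\lambda/4,\sigma)](U)\ge c_0c_1,$$
*where $c_1>0$ depends only on $a$ and $\gamma$.*

*Proof.* Put $\alpha=\lambda/4$ and $W_S=(I+Q_S)/2$, and take norms in $L^2(\pi_S)$. If $\pi_S(f)=0$, then (2.1) gives
$$\|W_Sf\|^2=\tfrac14\left(\|f\|^2+2\langle f,Q_Sf\rangle+\|Q_Sf\|^2\right)\le(1-\lambda/2)\|f\|^2\le(1-\alpha)^2\|f\|^2 .$$
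Let $v_0,v_1,\dots$ be the stationary walk with transition matrix $W_S$. Put $\tau=\lceil\alpha^{-1}\ln(2/a)\rceil$ and $\xi=\sqrt{\pi_S(T)\pi_S(U)}\ge a$. For $\tau\le t<2\tau$,
$$\Pr[v_0\in T,\ v_t\in U]\ge\xi^2-(1-\alpha)^t\xi\ge a^2/2 .$$

The variable $Z=\sum_{i<t}\ln(1/P(v_i,S))$ is nonnegative and has mean at most $tH$. Since $1-h\ge\gamma$, we have $H\le h/(1-h)\le\lambda/\gamma$. By Markov's inequality, $Z$ exceeds $L=8\tau\lambda/(\gamma a^2)$ with probability at most $a^2/4$.

For $u,v\in S$ we have $W(u,v)\ge P(u,S)W_S(u,v)$. So a path with $Z\le L$ is at least $e^{-L}$ times as likely under $W$ as under $W_S$. Hence
$$[\sigma W^t](U)\ge c_0e^{-L}a^2/4 .$$
The times $\tau\le t<2\tau$ have total PageRank weight $(1-\alpha)^\tau(1-(1-\alpha)^\tau)\ge\frac12\,4^{-\alpha\tau}$. Finally, $\tau\lambda\le4\ln(2/a)+1$, so all these factors are bounded in terms of $a$ and $\gamma$. □

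Step 1 of PageRank-seeding keeps the constants independent of $\lambda$. When $\lambda<\gamma/2$, the rows of $P'$ are the PageRank vectors with jumping constant $1/(1+2\kappa)$.

**Lemma 5.5.** *Let $S$ be an $(h,\lambda)$-cluster with $\gamma>0$. There is a circulation $F'$ with marginal $\pi_S$ and cost at most $H'$ relative to $P'$. It satisfies (2.1) with a constant $\lambda'$ such that $\lambda'\ge\gamma/5$ and $1-h'/\lambda'\ge\gamma/4$.*

*Proof.* If $\lambda\ge\gamma/2$, take $F'=F_S$ and $\lambda'=\lambda$. Otherwise put $Q'=(I+\kappa(I-Q_S))^{-1}$ and $F'=\operatorname{diag}(\pi_S)Q'$.

The matrices $P'$ and $Q'$ are averages of $P^t$ and $Q_S^t$ over the same geometric distribution of $t$, which has mean $\kappa$. For paths of length $t$ started from $\pi_S$, the relative entropy of the walk $Q_S$ with respect to $P$ is at most $tH$. Merging paths with the same endpoints and using convexity, we see that $F'$ has cost at most $\kappa H$. As $h<\gamma/2$,
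$$H\le\frac h{1-h}\le\frac{\lambda(1-\gamma)}{1-\gamma/2}\le\lambda(1-\gamma/2).$$
Thus $\kappa H\le h'\le H'$.

If $\pi_S(f)=0$, then $g=Q'f$ also has mean zero, and
$$\langle g,f\rangle=\langle g,\,g+\kappa(I-Q_S)g\rangle\ge(1+\kappa\lambda)\|g\|^2 .$$
Hence $\|Q'f\|\le\|f\|/(1+\gamma/4)$, which gives (2.1) with $\lambda'=\gamma/(4+\gamma)$. Finally, $h'/\lambda'=(1-\gamma/2)(1+\gamma/4)\le1-\gamma/4$. □

## 6. Analyzing the Algorithms

We first show that each relaxation admits a single embedding that serves all of its members.

**Lemma 6.1.** *Some $(\omega,s)$-spread embedding has $\operatorname{corr}(F,y)\ge1-h$ for all $(F,K)\in\mathcal R(P,\omega,s,H)$.*

*Proof.* The correlation is bilinear in $(F,K)$ and the Gram matrix of $y$, and both range over compact convex sets. Apply Lemma 5.2 and the minimax theorem. □

Lemma 5.2 does not apply to $\hat P$, whose row sums are $J+1$. We repair this by showing that the level at the head of an arc is nearly determined by the level at its tail.

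**Lemma 6.2.** *Let $P$ be stochastic, let $\zeta>0$, and let $M\ge(5+3H)^2/\zeta^2$ be an integer. Some $(\hat\omega,2^M)$-spread embedding of $\hat V$ has $\operatorname{corr}(F,y)\ge e^{-H-\zeta}$ for all $(F,K)\in\hat{\mathcal R}(P,H)$.*

*Proof.* By the minimax theorem, it suffices to treat one pair $(F,K)$. Write $x=(u,i)$ and $x'=(v,j)$. Let $\bar F(u,v)=\sum_{i,j}F(x,x')$, which is a circulation on $V$. Put $\ell(v,j)=j+\log_2m_v$, and let $\Delta=|\ell(x)-\ell(x')|$. A vertex with $m_v=0$ carries no mass in $F$ or $K$. We put $\ell(v,j)=j$ there and omit it from the sums.

*Bounding the change of level.* Apply (3.3) to $(u,v)$ and to $(v,u)$. This gives
$$\sum_{i,j}2^{\Delta/2}K_{xx'}\le2\sqrt2\,\sqrt{m_um_v}.$$
Therefore the numbers
$$N(x,x')=\frac{\bar F(u,v)\,2^{\Delta/2}K_{xx'}}{2\sqrt2\,\sqrt{m_um_v}}$$
sum to at most 1, and
$$0\le\mathrm{KL}(F\,\|\,N)=\mathrm{KL}(F\,\|\,\hat P\circ K)-\sum_{u,v}\bar F(u,v)\ln\frac{\bar F(u,v)}{P(u,v)\sqrt{m_um_v}}+\frac{\ln2}2\,(3-\mathrm E_F\Delta).$$
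The middle sum is nonnegative by Lemma 5.1. Hence $\mathrm E_F\Delta\le3+2H/\ln2\le3+3H$.

*Merging levels.* Put $b(x)=\lfloor(\ell(x)+\theta)/M\rfloor$. For $\theta$ uniform in $[0,M)$, the mean of $|b(x)-b(x')|$ is $\Delta/M$. So we can fix $\theta$ with
$$\mathrm E_F|b(x)-b(x')|\le(3+3H)/M .$$
Merge the points $(v,j)$ having the same $v$ and the same value of $b$ into a block $(v,b)$. A block consists of at most $M$ consecutive levels. Let $F^*$ and $K^*$ be obtained by summing entries over blocks, and let $\omega^*$ give each block the least weight of its points.

Then $F^*$ is a circulation, and $K^*$ is positive semidefinite and nonnegative. By the first condition in (3.3), each diagonal entry of $K^*$ is the sum of the diagonal entries of $K$ in that block. So $\operatorname{tr}K^*\le1$. Testing $K\preceq\hat\Omega^{-1}\operatorname{diag}(K)$ on vectors that are constant on blocks gives $K^*\preceq(\Omega^*)^{-1}\operatorname{diag}(K^*)$.

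*A walk on the blocks.* Let $\nu(k)=e^{-\sqrt M|k|}/\Lambda$ be a probability distribution on the integers. Its normalizing constant satisfies $\ln\Lambda\le2/(e^{\sqrt M}-1)\le2/\sqrt M$. The matrix
$$P^*((u,b),(v,b'))=P(u,v)\,\nu(b'-b)$$
has row sums at most 1. Since merging does not increase relative entropy,
$$\mathrm{KL}(F^*\,\|\,P^*\circ K^*)\le H+\sqrt M\cdot\frac{3+3H}M+\frac2{\sqrt M}\le H+\zeta .$$

Lemma 5.2 now gives an $(\omega^*,1)$-spread embedding of the blocks with correlation at least $e^{-H-\zeta}$. Give each point of $\hat V$ the vector of its block. The correlation is unchanged. The total weight of a block is at most $2^M$ times its least weight, so the new embedding is $(\hat\omega,2^M)$-spread. □

*Proof of Theorem 4.1.* (i) Every output has values in $[0,1]$ and satisfies $\omega(g)\le s$, because the embedding is spread. By (3.2) and Lemma 6.1, $\operatorname{corr}(F_S,y)\ge1-h-\epsilon\lambda/2$. Lemma 5.3 gives $\|\bar y\|^2\ge\gamma-\epsilon/2$.

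Draw $w_1,\dots,w_r$ independently from $\pi_S$, and let $z_0$ be the average of their vectors. Then $\mathrm E\|z_0-\bar y\|^2\le1/r$. With probability at least $1/2$, we therefore have $\|z_0-\bar y\|^2\le\epsilon/2$. In that case $\bar y$ has squared distance at most $\epsilon/2$ from the span of $z_0$, and
$$\pi_S(g)\ge\langle\bar y,z\rangle^2\ge\|\bar y\|^2-\epsilon/2\ge\gamma-\epsilon .$$

When $\omega\equiv1$, lay half-open intervals of lengths $g(v)$ end to end in $[0,s)$. For $\theta\in[0,1)$, let $B_\theta$ contain the vertices whose intervals meet $\theta+\mathbb Z$. There are at most $n+1$ such sets, each with at most $s$ vertices. The average of $\pi_S(B_\theta)$ over $\theta$ is $\pi_S(g)$, so it suffices to output them all.

(ii) Take $F'$ from Lemma 5.5. By (3.4) and Lemma 6.2, applied to $P'$ and $H'$, the vectors $y_{\hat v}$ have correlation at least $1-h'-2\zeta$ on $F'$. By Lemma 5.3, their mean satisfies
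$$\|\bar y\|^2\ge\gamma/4-2\zeta/\lambda'\ge\gamma/8 .$$
So some $w\in S$ has $\langle\bar y,y_{\hat w}\rangle\ge\gamma/8$. It follows that
$$T=\{v\in S:\langle y_{\hat v},y_{\hat w}\rangle\ge\gamma/16\}$$
has $\pi_S(T)\ge\gamma/16$. The normalizing constant of $\sigma_{\hat w}$ is at most $2^M$, and $\hat\omega(\hat v)>\pi_S(v)/2$. Hence $\sigma_{\hat w}\ge c_0\pi_S$ on $T$, where $c_0=2^{-M-1}(\gamma/16)^2$. Since $1-h'\ge\gamma/4$, the number $M$ is bounded by a polynomial in $1/\gamma$.

Let $p=\rho(\lambda/4,\sigma_{\hat w})$, and apply Lemma 5.4 with $a=\min(\epsilon,\gamma/16)$. The set $U=\{v\in S:p(v)<c_0c_1\pi_S(v)\}$ has $p(U)<c_0c_1$. Therefore $\pi_S(U)<a\le\epsilon$. □

*Proof of Corollary 4.2.* (i) We first trim $S$ to an induced expander, following [Saranurak and Wang 19]. Write $\partial=e(S,\bar S)$ and start with $S'=S$. While some $T\subseteq S'$ has $\operatorname{vol}(T)\le\operatorname{vol}(S')/2$ and $e(T,S'\setminus T)<\frac\phi2\operatorname{vol}(T)$, delete $T$.

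The deleted set $X=S\setminus S'$ always satisfies $e(X,S')\le\frac\phi2\operatorname{vol}(X)$. We claim that also $\operatorname{vol}(X)\le2\partial/\phi$. Suppose this holds before a deletion. Then at most $2\partial$ edges leave $S'$, so admissibility gives $\operatorname{vol}(T)\le4\partial/\phi$. The new set $X$ thus has volume at most $6\partial/\phi\le\operatorname{vol}(S)/2$. Admissibility now gives $\phi\operatorname{vol}(X)\le\frac\phi2\operatorname{vol}(X)+\partial$, proving the claim.

At the end, at most $3h\operatorname{vol}(S')$ edges leave $S'$, and the induced graph has Cheeger constant at least $\phi/2$. By Cheeger's inequality, $S'$ is an $(h_0,\lambda_0)$-cluster with $h_0=3h$ and $\lambda_0=\phi^2/8$.

For each integer $s\le\operatorname{vol}(G)$, perform Step 1 of Center-clustering with $\omega=d$, escape bound $h_0$ and accuracy $h_0/2$. For each $w\in V$, put $g(v)=\langle y_v,y_w\rangle^2$ and list $B=\{v:g(v)\ge1/2\}$. When $s=\operatorname{vol}(S')$, Lemmas 6.1 and 5.3 show that some $w$ has
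$$\pi_{S'}(g)\ge\langle\bar y,y_w\rangle^2\ge\|\bar y\|^4\ge1-3h_0/\lambda_0 .$$
Since $d_v\ge(1-h_0)s\,\pi_{S'}(v)$ and $\sum_vd_vg(v)\le s$,
$$\sum_vd_v|g(v)-1_{S'}(v)|\le2\Big(s-\sum_{v\in S'}d_vg(v)\Big)\le\frac{8h_0}{\lambda_0}\,s .$$
Thus $\operatorname{vol}(B\triangle S')\le384hs/\phi^2$. Adding $\operatorname{vol}(X)$ proves (i).

(ii) Let $R$ be the matrix with rows $\rho(\alpha,v)$, and put
$$q(U)=\frac1{\operatorname{vol}(U)}\sum_{u,v\in U}d_uR^2(u,v)\in[0,1].$$
The matrix $DR^2$ is symmetric and nonnegative, with row sums $d_u$. Expanding the squares, and summing over the nonempty parts, gives
$$\mu=\operatorname{tr}R^2-\sum_iq(A_i),\qquad\Psi=\sum_iq(A_i)-1 .$$
The mean of a part is its best center, so any $k$ centers have $\mu\ge\operatorname{tr}R^2-k$. It therefore suffices to achieve $\sum_iq(A_i)\ge k-E$, and we may assume $k\delta<1$.

Try all $k$-tuples $B_1,\dots,B_k$ of listed sets. Put $A_i=B_i\setminus\bigcup_{j<i}B_j$ for $i<k$, let $A_k$ be the remainder, and keep the best partition. Consider the tuple that approximates the admissible parts $S_1,\dots,S_k$ in order of increasing volume. For this tuple, both $S_i\setminus A_i$ and $A_i\setminus S_i$ have volume at most $k\delta\operatorname{vol}(S_i)$.

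With $\mathcal L$ the normalized Laplacian,
$$D^{1/2}R^2D^{-1/2}=\Big(I+\frac{1-\alpha}{2\alpha}\mathcal L\Big)^{-2}\succeq I-\mathcal L/\alpha .$$
So $q(S_i)\ge1-h/\alpha$, and $(1+k\delta)\,q(A_i)\ge1-h/\alpha-2k\delta$. Since $q(A_i)\le1$, we obtain $q(A_i)\ge1-h/\alpha-3k\delta$, as required. □

## 7. Two Examples Showing Optimality

The first example limits every polynomial-time algorithm, without any complexity assumption. In this section $\omega\equiv1$ and $0<h<\lambda\le1$.

**Proposition 7.1.** *Put $p=1-h/(\lambda+h(1-\lambda))$. For infinitely many $n$ there is an undirected graph with $O(n^2)$ edges and the following property, where $s=pn$. Suppose a list of functions $g:V\to[0,1]$ with $\sum_vg(v)\le s$ achieves $\pi_S(g)\ge p+\epsilon$ for every $(h,\lambda)$-cluster of size $s$. Then the list has at least $e^{2\epsilon^2s}$ members.*

*Proof.* Put $b=\lambda+h(1-\lambda)$. Choose multiplicities so that the walk jumps to a uniformly random vertex with probability $b$ and otherwise stays put. Every set of $s$ vertices has uniform stationary distribution, escape rate $b(1-p)=h$, and gap $bp/(1-h)=\lambda$.

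Fix $g$ and choose $S$ uniformly at random. Hoeffding's inequality for sampling without replacement [Hoeffding 63] gives $\Pr[\pi_S(g)\ge p+\epsilon]\le e^{-2\epsilon^2s}$. □

We have
$$p\le1-\frac h\lambda+(1-\lambda)\Big(\frac h\lambda\Big)^2 .$$
So the error $h/\lambda$ in Theorem 4.1(i) has the optimal leading constant for every $\lambda$. At $\lambda=1$ it is exactly optimal. In particular, no better function of $h/\lambda$ is possible, and no positive accuracy follows from the hypothesis $\lambda\ge h$.

The same graph with $\lambda=1$ limits part (ii). A distribution that dominates $c\,\pi_S$ on half of $S$ has a level set of at most $\gamma n/c$ vertices containing half of $S$. If $c\ge4\gamma$, a fixed set of this size does so for at most a fraction $e^{-s/8}$ of the clusters. Thus $c$ must tend to zero with $\gamma$.

The second example is exact for every pair $(h,\lambda)$, against a narrower class of algorithms. Suppose $\pi_S$ is uniform and $|S|=s$. By the proof of Theorem 4.1(i), uniformly random centers succeed with probability at least $\frac12(s/n)^r$. Like the sampling guarantee in [Chung and Tsiatas 12], this depends on the relative size of the cluster and not otherwise on $n$. No guarantee of this kind can exceed $\gamma$.

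**Proposition 7.2.** *For each $t$ there is an undirected graph with $(h,\lambda)$-clusters $S_1,\dots,S_t$, each of size $s=\gamma n$ and with uniform stationary distribution, such that the following holds. Every $g:V\to[0,1]$ with $\sum_vg(v)\le s$ has $\pi_{S_i}(g)\ge\gamma+\epsilon$ for at most $\epsilon^{-2}$ indices $i$.*

*Proof.* Choose $q$ so that $\gamma q$ is an integer, and let $V=\{1,\dots,q\}^t$. Let the walk resample each coordinate independently with probability $\lambda$. The set $S_i=\{x:x_i\le\gamma q\}$ has escape rate $\lambda(1-\gamma)=h$. Its internal walk is a product of chains with nonnegative eigenvalues. Coordinate $i$ has gap $\lambda\gamma/(1-h)$, and every other coordinate has gap $\lambda$.

To raise the first of these gaps, modify the walk: a coordinate that is not resampled is replaced by a uniform value on the same side of $\gamma q$. The walk remains symmetric and the escape rate is unchanged. Inside $S_i$, coordinate $i$ now has gap 1 and the others still have gap $\lambda$. So each $S_i$ is an $(h,\lambda)$-cluster.

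Under the uniform measure, the functions $\chi_i=(1_{S_i}-\gamma)/\sqrt{\gamma(1-\gamma)}$ are orthonormal, and
$$\pi_{S_i}(g)-\mathrm Eg=\sqrt{(1-\gamma)/\gamma}\;\mathrm E[g\chi_i].$$
Since $\mathrm Eg^2\le\mathrm Eg\le\gamma$, Bessel's inequality gives $\sum_i(\pi_{S_i}(g)-\mathrm Eg)^2\le1$. □

For fixed $\lambda<1$, these examples leave open whether polynomially long lists can do better than $\max(0,1-h/\lambda)$. Proposition 7.1 shows that any such gain is of second order in $h/\lambda$.
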